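# Exact step-size limits for gradient-free distributed resource allocation over random networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Geng and Zhao proved that a randomized difference-based algorithm for distributed resource allocation converges almost surely when its step sizes are square-summable but not summable. This paper determines how far that condition can be relaxed. We consider strictly feasible problems with strictly convex costs and bounded Lipschitz gradients, identically distributed finite-variance noises, i.i.d. graphs with a connected undirected mean, and nonincreasing step sizes $\alpha_k$. On a network with independent links, the allocations and prices are strongly consistent for every such problem if and only if $k\alpha_k^2$ is bounded and $\sum_k\alpha_k\exp(-\frac12\sum_{j<k}\alpha_j^2)=\infty$. Thus the steps $c/\sqrt{k+1}$ are admissible exactly for $c\leqslant1$. Correlation between links is measured by an index $\kappa\geqslant1$, and these steps are admissible on all networks of index at most $\kappa_0$ exactly for $c\leqslant\kappa_0^{-1/2}$. The matching example has one-way links and no observation or communication noise. Bursts of links, rectified by a one-sided constraint, drive its allocation to infinity with positive probability.

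**Keywords** resource allocation, distributed algorithm, randomized difference, step size, random network

## 1 Introduction

In distributed resource allocation, agents with private costs divide a fixed total resource by exchanging prices with their neighbors. In [1], a continuous-time algorithm of Arrow-Hurwicz type [2] was proposed for this task. In [3], it was turned into a stochastic approximation (SA) algorithm that tolerates random graphs and noisy messages. Geng and Zhao [4] replaced the gradients by randomized differences and obtained almost sure convergence for costs with bounded gradients. Both [3] and [4] require $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. This excludes steps of order $k^{-1/2}$, the usual choice in stochastic optimization without strong convexity.

Square summability is known to be unnecessary in several parts of SA theory. With sufficiently light noise, the ordinary differential equation (ODE) method does not need it once the iterates are bounded [5, 6]. In [7], boundedness and convergence were proved for $\alpha_k=ck^{-\rho}$, for all $c>0$ and $\rho\in(0,1)$, when the ODE at infinity of [8] is asymptotically stable. In [9], the summability exponent was related to the moments of the noise under a negative drift condition. Boundedness can also be enforced by changing the algorithm [10, 11]. These results do not settle the question for the algorithm in [4]. Its gradients are bounded, so they disappear from the ODE at infinity, which can then have undamped oscillations.

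It is also known that primal-dual methods are easily destabilized. Explicit steps spiral outward on bilinear problems, and the stable range of constant steps depends on the network [12]. Recently, almost sure divergence of a stochastic extragradient method on a monotone problem was shown in [13], and parametric resonance in primal-dual learning was studied in [14]. We are not aware of a necessary and sufficient step-size condition for the algorithms in [3, 4].

Call a step-size sequence *admissible* for a network if the algorithm is strongly consistent for every problem, noise and initial state allowed in Section 3. The assumptions there are essentially those of [4], with strict feasibility and identically distributed noises added. For nonincreasing steps, the contributions are as follows.

(i) On every network with independent links, and on every gossip network, a sequence is admissible if and only if
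$$\sup_k k\alpha_k^2<\infty\quad\text{and}\quad\sum_k\alpha_k\exp\Big(-\frac12\sum_{j<k}\alpha_j^2\Big)=\infty .$$
In particular, $1/\sqrt{k+1}$ is admissible. With $1.01/\sqrt{k+1}$, every problem without local constraints has unbounded allocations with high probability if the initial price is large.

(ii) For general networks we define an index $\kappa\in[1,n-1]$, where $n$ is the number of agents. The steps $c/\sqrt{k+1}$ are admissible on all networks with $\kappa\leqslant\kappa_0$ if and only if $c^2\kappa_0\leqslant1$. Hence no $c>0$ works on all networks, and two networks with the same link probabilities, and so the same ODE, can have different stability thresholds.

Section 2 describes the algorithm. Section 3 proves convergence, Section 4 constructs the matching examples, and Section 5 concludes. Two quoted results are stated in Appendix A.

**Notations.** $\|\cdot\|$ is the Euclidean norm. $\mathcal P_\Omega$ and $N_\Omega$ are the projection onto, and the normal cone of, a closed convex set $\Omega$. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$, and $\Pi=I-\mathbf 1\mathbf 1^{\rm T}/n$. We write $\mathrm E_k$ for $\mathrm E(\cdot\mid\mathcal F_k)$. In proofs, $c$ and $C$ are positive deterministic constants that may change from line to line.

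## 2 Gradient-free algorithm and its step sizes

### 2.1 Problem formulation

A network of $n\geqslant2$ agents solves
$$\min\ f(X)=\sum_{i=1}^nf^i(x^i)\quad\text{s.t.}\quad\sum_{i=1}^nx^i=\sum_{i=1}^nr^i,\quad x^i\in\Omega^i\subset\mathbb R^p. \tag{1}$$
Here $X$ stacks the $x^i$, $R$ stacks the $r^i$, and $\Omega=\prod_i\Omega^i$. Let $a_k^{ij}=1$ if agent $i$ hears agent $j\neq i$ at time $k$, and $a_k^{ij}=0$ otherwise. The Laplacian is given by $(L_kv)^i=\sum_ja_k^{ij}(v^i-v^j)$.

### 2.2 Randomized differences and the algorithm

Agent $i$ draws a perturbation $\Delta^i_{k+1}\in\mathbb R^p$ and computes
$$d_{k+1}^i=\frac{f^i(x_k^i+\beta_k\Delta_{k+1}^i)-f^i(x_k^i-\beta_k\Delta_{k+1}^i)}{2\beta_k}\,[\Delta_{k+1}^i]^{-1},$$
where the inverse is entrywise. It also keeps a price $\lambda_k^i$ and an auxiliary variable $\gamma_k^i$. It observes $r^i$ with error $\delta^i_{k+1}$, and receives $\lambda_k^j$ and $\gamma_k^j$ with errors $\xi_{k+1}^{ij}$ and $\eta_{k+1}^{ij}$. In stacked form, the algorithm of [4] is
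$$\begin{cases}X_{k+1}=\mathcal P_\Omega\{X_k+\alpha_k(\Lambda_k-D_{k+1})\},\\ \Lambda_{k+1}=\Lambda_k+\alpha_k\{R-X_k-L_k(\Lambda_k+\Gamma_k)+\delta_{k+1}+\xi_{k+1}+\eta_{k+1}\},\\ \Gamma_{k+1}=\Gamma_k+\alpha_k\{L_k\Lambda_k-\xi_{k+1}\}.\end{cases} \tag{2}$$
The $i$th blocks of $\xi_{k+1}$ and $\eta_{k+1}$ are $\sum_ja_k^{ij}\xi_{k+1}^{ij}$ and $\sum_ja_k^{ij}\eta_{k+1}^{ij}$. The initial state is deterministic, with $X_0\in\Omega$.

### 2.3 Step-size series

For positive steps $\alpha_k$ and $K>0$, set
$$t_k=\sum_{j<k}\alpha_j,\qquad Q_k=\sum_{j<k}\alpha_j^2,\qquad\Sigma(K)=\sum_{k\geqslant0}\alpha_ke^{-KQ_k/2}.$$
If $\sum\alpha_k^2<\infty$, then $\Sigma(K)=\infty$ just means $\sum\alpha_k=\infty$. If $\alpha_k=c/\sqrt{k+1}$, then $Q_k=c^2\ln(k+1)+O(1)$, so
$$\Sigma(K)=\infty\iff Kc^2\leqslant1. \tag{3}$$

## 3 Assumptions and convergence of algorithm

**Assumption 1.** Each $f^i:\mathbb R^p\to\mathbb R$ is strictly convex and has a bounded Lipschitz gradient. Problem (1) has an optimal solution $X^*$.

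**Assumption 2.** Each $\Omega^i$ is closed and convex, and some feasible point $X^\circ$ lies in the interior of $\Omega$.

**Assumption 3.** The $L_k$ are i.i.d. Their mean $\bar L$ is symmetric and has zero as a simple eigenvalue. By a *network* we mean such a law of $L_k$.

**Assumption 4.** The stacked perturbations $\Delta_k$ are i.i.d. and have independent entries. Each entry and its reciprocal are bounded, and the reciprocal has mean zero. Moreover, $0<\beta_k\to0$.

**Assumption 5.** Let $\omega_{k+1}$ collect all $\delta^i_{k+1},\xi^{ij}_{k+1},\eta^{ij}_{k+1}$. For a filtration $\{\mathcal F_k\}$, the triple $(L_k,\Delta_{k+1},\omega_{k+1})$ is $\mathcal F_{k+1}$-measurable, $(L_k,\Delta_{k+1})$ is independent of $\mathcal F_k$, $\mathrm E(\omega_{k+1}\mid\mathcal F_k,L_k)=0$, and $\mathrm E_k\|\omega_{k+1}\|^2\leqslant C$. The $\omega_k$ are identically distributed.

**Assumption 6.** The steps $\alpha_k>0$ are nonincreasing, and $\sup_kk\alpha_k^2<\infty$.

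Under Assumptions 1 and 2, the multiplier set
$$\mathcal M=\{\Lambda:\ \Pi\Lambda=0,\ \Lambda-\nabla f(X^*)\in N_\Omega(X^*)\}$$
is nonempty and compact. We call (2) *strongly consistent* if $X_k\to X^*$ and $\operatorname{dist}(\Lambda_k,\mathcal M)\to0$ almost surely. A step-size sequence is *admissible* for a network if this holds for all initial states and all data satisfying Assumptions 1, 2, 4 and 5.

**Remark 1.** The analysis in [4] uses a multiplier, whose existence needs a condition such as strict feasibility. For example, two unit discs with total resource $(2,0)$ have one feasible point and, for generic costs, no multiplier. Some uniformity in the noise is needed too. If $\sum\alpha_k^2=\infty$, a link noise equal to $\pm1/\alpha_k$ with probability $\min\{1,\alpha_k^2\}$ has bounded variance but gives a price infinitely many unit kicks. The condition $\sum\alpha_k\beta_k<\infty$ of [4] is not needed here.

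The *index* of a network is the smallest $\kappa\geqslant1$ such that
$$\mathrm E\|(L_k-\bar L)v\|^2\leqslant\kappa\,(\|v\|^2+\|\bar Lv\|^2)\quad\text{for all }v\in\mathbb R^n. \tag{4}$$
The same inequality then holds on $\mathbb R^{np}$.

**Lemma 1.** If, for each $i$, the variables $a_k^{ij}$, $j\ne i$, are pairwise uncorrelated, then $\kappa=1$. If no agent ever hears more than $d$ agents at once, then $\kappa\leqslant d$.

*Proof.* The left side of (4) is $\sum_i\operatorname{Var}\big(\sum_ja_k^{ij}(v^i-v^j)\big)$. In the first case it is at most
$$\sum_{i,j}\mathrm Ea_k^{ij}\,(v^i-v^j)^2=2\langle v,\bar Lv\rangle\leqslant\|v\|^2+\|\bar Lv\|^2 .$$
In the second case, the Cauchy-Schwarz inequality gives $d$ times this bound. ∎

Thus $\kappa\leqslant n-1$ always. Also, $\kappa=1$ for fixed graphs, independent link failures, and pairwise or broadcast gossip.

Fix $\Lambda^*\in\mathcal M$, and choose $\Gamma^\circ\in\operatorname{ran}\Pi$ with $\bar L\Gamma^\circ=R-X^\circ$. Since $L_k=L_k\Pi$, only $\Pi\Gamma_k$ affects the allocations and prices. Define
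$$s_k=(x_k,y_k,z_k)=(X_k-X^\circ,\ \Lambda_k-\Lambda^*,\ \Pi\Gamma_k-\Gamma^\circ)\in\mathcal S=\mathbb R^{np}\times\mathbb R^{np}\times\operatorname{ran}\Pi .$$
Then (2) becomes
$$\begin{cases}x_{k+1}=x_k+\alpha_k(y_k-g_k-\nu_k),\\ y_{k+1}=y_k+\alpha_k(-x_k-L_k(y_k+z_k)+e_k),\\ z_{k+1}=z_k+\alpha_k(\Pi L_ky_k+e_k').\end{cases} \tag{5}$$
Here $e_k=\delta_{k+1}+\xi_{k+1}+\eta_{k+1}-(L_k-\bar L)\Gamma^\circ$ and $e'_k=-\Pi\xi_{k+1}$ have conditional mean zero and bounded conditional variance. The remaining terms are $g_k=D_{k+1}-\Lambda^*$ and the projection term $\nu_k\in N_\Omega(X_{k+1})$.

Put $F(X)=f(X)-\langle\Lambda^*,X\rangle$. Then
$$\|g_k\|\leqslant C,\quad\mathrm E_kg_k=\nabla F(X_k)+O(\beta_k),\quad\|\nu_k\|\leqslant\|y_k-g_k\|,\quad\langle\nu_k,x_{k+1}\rangle\geqslant c\|\nu_k\|. \tag{6}$$
The first two relations follow from the mean value theorem and $\mathrm E([\Delta^i_k]^{-1}(\Delta^i_k)^{\rm T})=I$, as in [4]. The third holds because $X_k\in\Omega$. The fourth holds because $\Omega$ contains a ball around $X^\circ$.

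The main estimate uses a perturbed Lyapunov function [5], with cross terms of the kind used in hypocoercivity [15]. For $s=(x,y,z)\in\mathcal S$, let
$$U=\sqrt{1+\|s\|^2},\qquad h_1=\frac{\langle y,\bar Lz\rangle}{U},\qquad h_0=\frac{\langle y,\bar Lz-x\rangle}{U^2},\qquad W_k=U+\kappa\alpha_kh_1+c_0h_0 .$$
The term $h_1$ yields the sharp growth constant, and $h_0$ yields a restoring drift in every direction.

**Lemma 2.** Let Assumptions 1–6 hold. There are $c_0,c,C>0$, an index $k_0$ and a summable sequence $b_k\geqslant0$, all independent of the initial state, such that for $k\geqslant k_0$ we have $U/2\leqslant W_k\leqslant2U$ and
$$\mathrm E_kW_{k+1}(s_{k+1})\leqslant\Big(1+\frac\kappa2\alpha_k^2+b_k\Big)W_k(s_k)-c\alpha_k+\frac{C\alpha_k}{U(s_k)}. \tag{7}$$
Suppose further that $\Omega=\mathbb R^{np}$. Let $s_k'\in\mathcal S$ solve (5) with $\nu_k=0$ and the same $L_k,g_k,e_k,e_k'$, from another deterministic initial value. Then for $k\geqslant k_0$,
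$$\mathrm E_kW_{k+1}(s'_{k+1})\leqslant\Big(1+\frac\kappa2\alpha_k^2+b_k\Big)W_k(s'_k)+C\alpha_k. \tag{8}$$

*Proof.* We omit the index $k$ where possible, and set
$$G=1+\|x\|+\|\Pi y\|+\mathrm E_k\|\nu\|,\qquad\Theta=\langle x+\bar Lz,\bar Lz\rangle .$$
By (6), $G\leqslant CU$.

We first estimate $U$. By (6), $\|x_{k+1}\|^2\leqslant\|x+\alpha(y-g)\|^2-c\alpha\|\nu\|$. Expanding the squares in (5) gives
$$\begin{aligned}\mathrm E_k\|s_{k+1}\|^2-\|s\|^2\leqslant{}&-2\alpha\langle x,\mathrm E_kg\rangle-2\alpha\langle y,\bar Ly\rangle-c\alpha\mathrm E_k\|\nu\|\\&+\alpha^2\big[\|y\|^2+\mathrm E_k\|x+L_kz\|^2+CU(1+\|\Pi y\|)\big].\end{aligned}$$
The convex function $F$ has the unique minimizer $X^*$ on $\Omega$, so it grows at least linearly there. Hence $\langle x,\nabla F(X_k)\rangle\geqslant F(X_k)-F(X^\circ)\geqslant c\|x\|-C$. Since $\beta_k\to0$, for large $k$ we have
$$\langle x,\mathrm E_kg\rangle\geqslant c\|x\|-C. \tag{9}$$
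Also $\langle y,\bar Ly\rangle\geqslant c\|\Pi y\|^2$. By (4) and $\kappa\geqslant1$,
$$\|y\|^2+\mathrm E_k\|x+L_kz\|^2\leqslant\kappa\big(\|y\|^2+\|x+\bar Lz\|^2+\|z\|^2+\|\bar Lz\|^2\big)=\kappa(\|s\|^2+2\Theta).$$
Concavity of the square root and $\|\Pi y\|\leqslant1+\|\Pi y\|^2$ now give
$$\mathrm E_kU(s_{k+1})-U\leqslant\frac\kappa2\alpha^2U+\kappa\alpha^2\frac\Theta U+\frac\alpha U\big(C-cG-c\|\Pi y\|^2\big)+C\alpha^2(1+\|\Pi y\|). \tag{10}$$

Next we estimate $h_0$ and $h_1$. For $j\leqslant2$, the derivatives of order $j$ of $h_i$ are $O(U^{i-j})$. Therefore, for every $w\in\mathcal S$,
$$|h_i(s+w)-h_i(s)-\langle\nabla h_i(s),w\rangle|\leqslant CU(s)^{i-2}\|w\|^2 .$$
This follows from Taylor's formula if $\|w\|\leqslant U(s)/2$, and by bounding each term otherwise. Since $\mathrm E_k\|s_{k+1}-s\|^2\leqslant C\alpha^2U^2$,
$$\mathrm E_kh_i(s_{k+1})-h_i(s)=\alpha\,\partial h_i+O(\alpha^2U^i),$$
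where $\partial$ is the derivative along the mean velocity $(y-\mathrm E_k(g+\nu),\,-x-\bar Ly-\bar Lz,\,\bar Ly)$. Direct calculation gives $\partial U=O(G)$ and
$$\begin{aligned}\partial\langle y,\bar Lz\rangle&=-\Theta+O(U\|\Pi y\|),\\ \partial\langle y,\bar Lz-x\rangle&=\|x\|^2-\|y\|^2-\|\bar Lz\|^2+O(UG)\leqslant-cU^2+CUG .\end{aligned}$$
The last inequality uses $z\in\operatorname{ran}\Pi$. As $\langle y,\bar Lz\rangle=O(U\|\Pi y\|)$, we obtain
$$\mathrm E_kh_1(s_{k+1})-h_1(s)=-\alpha\Theta/U+O(\alpha\|\Pi y\|+\alpha^2U), \tag{11}$$
$$\mathrm E_kh_0(s_{k+1})-h_0(s)\leqslant-c\alpha+C\alpha G/U+C\alpha^2. \tag{12}$$

Add (10), $\kappa\alpha$ times (11), and $c_0$ times (12). The terms in $\Theta$ cancel. Choose $c_0$ so small that the terms in $G$ have a nonpositive sum and $c_0|h_0|\leqslant1/4$. The terms in $\Pi y$ are controlled by
$$C\alpha^2\|\Pi y\|-c\alpha\|\Pi y\|^2/U\leqslant C\alpha^3U .$$
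Replacing $\alpha_k$ by $\alpha_{k+1}$ in front of $h_1(s_{k+1})$ costs $C(\alpha_k-\alpha_{k+1})U$ in conditional mean. For large $k$ we have $|W_k-U|\leqslant C\alpha U+1/4\leqslant U/2$, and the remaining $O(\alpha^2)$ terms are absorbed by $-c\alpha$. This proves (7) with $b_k=C(\alpha_k^3+\alpha_k-\alpha_{k+1})$, which is summable by Assumption 6.

For $s_k'$, only (9) is unavailable. Since $g_k$ is bounded, (10) still holds with an additional term $C\alpha$. This gives (8). ∎

The next two lemmas are versions of standard tools of the ODE method [5, 6]. The second is related to laws for delayed sums [16]. Let $J$, $\Phi$ and the flow $\phi_t$ be as in Proposition A1.

**Lemma 3.** For all $H,T>0$ there is a constant $C$ with the following property. Let $\rho\leqslant1$, $t_l-t_k\leqslant T$ and $s_k,\dots,s_l\in\Phi$. Suppose that for $k\leqslant j<l$,
$$s_{j+1}=s_j+\alpha_j(J(s_j)+E_j-n_j),\qquad n_j\in N_\Phi(s_{j+1}),$$
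with $\|s_j\|,\|n_j\|\leqslant H$, $\alpha_j\leqslant\rho$ and $\|\sum_{i=k}^{j}\alpha_iE_i\|\leqslant\rho$. Then $\|s_j-\phi_{t_j-t_k}(s_k)\|\leqslant C\sqrt\rho$ for $k\leqslant j\leqslant l$.

*Proof.* Let $\sigma(t)=\phi_{t-t_k}(s_k)$. Then $\dot\sigma=J(\sigma)-n(t)$, where $n(t)\in N_\Phi(\sigma(t))$ is bounded. Let $\hat s$ interpolate linearly the values $s_j-\sum_{k\leqslant i<j}\alpha_iE_i$ at the times $t_j$. On $(t_j,t_{j+1})$ its velocity is $J(s_j)-n_j$, and it lies within $C\rho$ of both $s_j$ and $s_{j+1}$. Almost everywhere on this interval,
$$\frac12\frac{\rm d}{{\rm d}t}\|\hat s-\sigma\|^2=\langle\hat s-\sigma,J(s_j)-J(\sigma)\rangle-\langle\hat s-\sigma,n_j-n(t)\rangle\leqslant C\rho .$$
Indeed, both contributions become nonpositive when $\hat s$ is replaced by $s_j$ in the first and by $s_{j+1}$ in the second. Integration completes the proof. ∎

**Lemma 4.** Let Assumptions 5 and 6 hold, with $t_k\to\infty$. Let $M_k$ be $\mathcal F_{k+1}$-measurable, with $\mathrm E_kM_k=0$ and $\|M_k\|\leqslant C(1+\|\omega_{k+1}\|)$. Then for each $T$, almost surely,
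$$\lim_{k\to\infty}\ \max_{l\geqslant k:\ t_l-t_k\leqslant T}\Big\|\sum_{k\leqslant j<l}\alpha_jM_j\Big\|=0 .$$

*Proof.* Let $M_j'=M_j1\{\|\omega_{j+1}\|^2\leqslant j\}$. The $\omega_j$ have a common square-integrable law, so almost surely $M_j'=M_j$ for all large $j$. Moreover, $\|\mathrm E_jM_j'\|\leqslant C/\sqrt j$, and
$$\sum_j\alpha_j^4\mathrm E\|M_j'\|^4\leqslant C+C\,\mathrm E\Big(\|\omega_1\|^4\sum_{j\geqslant\max\{1,\|\omega_1\|^2\}}j^{-2}\Big)<\infty .$$
Let $I_m=\{j:m\leqslant t_j<m+1\}$. Let $S_m$ be the largest norm of a partial sum of $\alpha_j(M'_j-\mathrm E_jM'_j)$ over $I_m$. By Proposition A2 and the Cauchy-Schwarz inequality,
$$\mathrm ES_m^4\leqslant C\Big(\sum_{I_m}\alpha_j^2\Big)^2+C\sum_{I_m}\alpha_j^4\mathrm E\|M_j'\|^4\leqslant C\sum_{I_m}\big(\alpha_j^3+\alpha_j^4\mathrm E\|M_j'\|^4\big).$$
This is summable in $m$, so $S_m\to0$ almost surely. A window of length $T$ meets a bounded number of the $I_m$, which proves the claim. ∎

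**Theorem 1.** Let Assumptions 1–6 hold on a network of index $\kappa$. If $\Sigma(\kappa)=\infty$, then (2) is strongly consistent from every initial state.

*Proof.* We first prove that $s_k$ returns infinitely often to a bounded set. For $k\geqslant k_0$, put
$$P_k=\prod_{k_0\leqslant j<k}\Big(1+\frac\kappa2\alpha_j^2+b_j\Big).$$
Since $\sum(\alpha_j^4+b_j)<\infty$, both $P_k$ and $P_{k+1}$ are within constant factors of $e^{\kappa Q_k/2}$. Choose $H_0$ so that the last two terms in (7) sum to at most $-c\alpha_k/2$ when $\|s_k\|>H_0$. For any $m\geqslant k_0$, the process
$$\frac{W_k(s_k)}{P_k}+\frac c2\sum_{m\leqslant j<k}\frac{\alpha_j}{P_{j+1}},\qquad k\geqslant m,$$
stopped when $\|s_k\|\leqslant H_0$, is a nonnegative supermartingale. It has a finite limit, while the series diverges. Hence it is stopped almost surely, and $\|s_k\|\leqslant H_0$ infinitely often.

Now consider the flow on $\mathcal S$ defined by
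$$J(s)=(y-\nabla F(X^\circ+x),\ -x-\bar Ly-\bar Lz,\ \bar Ly),\qquad\Phi=\{s:X^\circ+x\in\Omega\}.$$
Its equilibria form the compact set $\mathcal Z$ on which $X=X^*$, $\Lambda\in\mathcal M$ and $\bar Lz=-x$. Let $d(s)=\operatorname{dist}(s,\mathcal Z)$. For $s^*\in\mathcal Z$, along the flow,
$$\frac12\frac{\rm d}{{\rm d}t}\|\phi_t(s)-s^*\|^2\leqslant-\langle\nabla f(X)-\nabla f(X^*),X-X^*\rangle-\langle y,\bar Ly\rangle .$$
So $d$ is nonincreasing along the flow. If $d(\phi_1(s))=d(s)$, strict convexity gives $X\equiv X^*$ and $\Pi y\equiv0$ on $[0,1]$. Then $\dot z=0$ and $(I-\Pi)\dot y=-(I-\Pi)(X^*-X^\circ)=0$, so $s\in\mathcal Z$.

Choose $H_1>0$ with $d(s)\leqslant H_1$ whenever $\|s\|\leqslant H_0$, and fix $\varepsilon\in(0,H_1/2)$. By compactness, there is $\iota\in(0,\varepsilon/2)$ such that
$$d(\phi_1(s))\leqslant d(s)-2\iota\quad\text{for }s\in\Phi\text{ with }\varepsilon\leqslant d(s)\leqslant H_1 .$$
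Take $H$ larger than the norm of every $s$ with $d(s)\leqslant2H_1$. Write (5) in the form used in Lemma 3, with $n_j=(\nu_j,0,0)$. Then $E_j1\{\|s_j\|\leqslant H\}$ is $O(\beta_j)$ plus a sequence covered by Lemma 4.

Let $k^+$ be the first index with $t_{k^+}\geqslant t_k+1$. Almost surely, for all large $k$ with $d(s_k)\leqslant H_1$, Lemma 3 gives $\|s_j-\phi_{t_j-t_k}(s_k)\|\leqslant\iota$ up to and including the earlier of $k^+$ and the first index with $\|s_j\|>H$. This bound rules out such an exit. Therefore
$$\max_{k\leqslant j\leqslant k^+}d(s_j)\leqslant d(s_k)+\iota,\qquad d(s_{k^+})\leqslant\max\{d(s_k)-\iota,\ \varepsilon+\iota\}.$$
Iterating from a sufficiently late return gives $\limsup_kd(s_k)\leqslant2\varepsilon$. Let $\varepsilon\to0$. ∎

## 4 Examples of divergence

**Example 1 (no local constraints).** Take any network with $\kappa=1$ and any data satisfying Assumptions 1–5 with $\Omega=\mathbb R^{np}$. Then $\mathcal M=\{\Lambda^*\}$, and we may take $X^\circ=X^*$. Fix a unit vector $w$ with $\Pi w=0$. Start from $(X^*,\Lambda^*+Hw,\Gamma^\circ)$, where $H>0$.

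**Theorem 2.** In Example 1, let Assumption 6 hold and let $\Sigma(1)<\infty$. There are $c,C>0$, independent of $H$, such that with probability at least $1-C/H$,
$$\|(X_k-X^*,\Lambda_k-\Lambda^*)\|\geqslant cHe^{Q_k/2}\quad\text{for all }k .$$
If also $\sum\alpha_k=\infty$, then $\{X_k\}$ is unbounded with probability at least $1-C/H$.

*Proof.* Let $\chi_k=\prod_{j<k}(1+\mathrm i\alpha_j)$. Then $|\chi_k|$ is within constant factors of $e^{Q_k/2}$, and hence of $P_k$. Since $L_kw=0$, the sequence
$$\bar s_k=H(\operatorname{Im}\chi_k\,w,\ \operatorname{Re}\chi_k\,w,\ 0)$$
solves (5) with $g_k=\nu_k=e_k=e_k'=0$. Thus (8) applies to $s_k'=s_k-\bar s_k$. As $s_0'=0$, the mean $\mathrm E\|s_k'\|$ is bounded for $k\leqslant k_0$, uniformly in $H$.

By (8) and $\Sigma(1)<\infty$, the process
$$W_k(s_k')/P_k+C\sum_{j\geqslant k}\alpha_j/P_{j+1},\qquad k\geqslant k_0,$$
is a nonnegative supermartingale whose mean is bounded uniformly in $H$. By the maximal inequality, with probability at least $1-C/H$ we have $\|s_k'\|\leqslant H|\chi_k|/2$ for all $k$. This gives the first assertion.

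If $\sum\alpha_k=\infty$, then $\Sigma(1)<\infty$ forces $Q_k\to\infty$. The argument $\sum_{j<k}\arctan\alpha_j$ of $\chi_k$ tends to infinity with vanishing increments. On the same event, therefore, $\limsup_k\|X_k-X^*\|/|\chi_k|\geqslant H/2$. ∎

**Example 2 (steps beyond the square-root scale).** Let $\alpha_k$ be nonincreasing, with $k\alpha_k^2$ unbounded. Choose increasing indices $k_m\geqslant2^m$, $m\geqslant1$, with $k_m\alpha_{k_m}^2\geqslant2^m$. Take $p=1$, $\Omega=\mathbb R^n$ and any network. Let the only noise be a symmetric i.i.d. sequence $\delta_k^1$, independent of the graphs and perturbations. The law of its modulus puts mass $1/k_m$ at $1/\alpha_{k_m}$ for each $m$, and the remaining mass at zero. Then
$$\mathrm E|\delta_1^1|^2\leqslant1,\qquad\sum_k\mathbb P(\alpha_k|\delta_1^1|\geqslant1)\geqslant\sum_mk_m/k_m=\infty .$$
By symmetry, $|\lambda_{k+1}^1-\lambda_k^1|\geqslant1$ has conditional probability at least $\frac12\mathbb P(\alpha_k|\delta^1_1|\geqslant1)$. By the conditional Borel-Cantelli lemma, this happens infinitely often almost surely. Since $\mathcal M$ is a single point, such steps are admissible for no network.

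**Example 3 (bursts of links).** Let $\kappa_0\geqslant1$, and let $\varepsilon\leqslant1/3$ be the reciprocal of an integer. Set
$$n_A=\lceil2\kappa_0\rceil,\qquad n_B=n_A/\varepsilon,\qquad\mu=1+\varepsilon,\qquad\vartheta=\frac{2\kappa_0-1}{n_A-1}\in(0,1].$$
The agents form groups $\mathcal A$ and $\mathcal B$ of sizes $n_A$ and $n_B$. At each time the graph is drawn afresh as follows.

- Each agent of $\mathcal A$ hears one uniformly chosen agent of $\mathcal B$.
- All agents of $\mathcal B$ hear the same random set $\mathcal T_k\subset\mathcal A$. It equals $\mathcal A$ with probability $\vartheta/n_B$, equals each singleton with probability $(1-\vartheta)/n_B$, and is empty otherwise.

Take $p=1$, $f^i(x)=\sqrt{1+x^2}$ and $r^i=0$. Let $\Omega^i=\mathbb R$ on $\mathcal A$ and $\Omega^i=(-\infty,0]$ on $\mathcal B$. The perturbations are random signs, $\beta_k\to0$ is arbitrary, and $\omega_k=0$. Assumptions 1, 2, 4 and 5 hold, and $X^*=0$.

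**Lemma 5.** This network satisfies Assumption 3, and its index is at most $\kappa_0$.

*Proof.* Every link between the groups has probability $1/n_B$ in each direction. So $\bar L$ is $1/n_B$ times the Laplacian of the complete bipartite graph.

Decompose $v$ orthogonally into a constant vector and three further parts. The parts $v_1$ and $v_2$ have zero sum and are supported on $\mathcal A$ and $\mathcal B$, respectively. The part $v_3$ is constant on each group. They lie in eigenspaces of $\bar L$ with eigenvalues $1$, $\varepsilon$ and $\mu$. If $\bar v_A$ and $\bar v_B$ are the group means of $v$, then $\mu\|v_3\|^2=n_A(\bar v_A-\bar v_B)^2$.

The variances of $(L_kv)^i$ over $\mathcal A$ sum to $\varepsilon\|v_2\|^2$. Since $1-\vartheta+\vartheta n_A=2\kappa_0$, the second moments over $\mathcal B$ sum to
$$(1-\vartheta)\|v_1\|^2+2\kappa_0\varepsilon\sum_{j\in\mathcal B}(v^j-\bar v_A)^2=(1-\vartheta)\|v_1\|^2+2\kappa_0\varepsilon\|v_2\|^2+2\kappa_0\mu\|v_3\|^2 .$$
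Now (4) holds with $\kappa_0$, because $\varepsilon(1+2\kappa_0)\leqslant\kappa_0$ and $2\mu\leqslant1+\mu^2$. ∎

A burst moves almost all prices together, so price averaging cannot damp it. The resulting oscillation meets the constraint of $\mathcal B$, which converts it into a lasting transfer of resource from $\mathcal B$ to $\mathcal A$. A larger transfer makes the next burst stronger. The following theorem shows that this feedback nearly attains the growth allowed by Lemma 2.

**Theorem 3.** Let $\theta\in(0,1)$. There is an $\varepsilon$, depending only on $\theta$, such that the following holds in Example 3 for every $\kappa_0\geqslant1$. If the steps satisfy Assumption 6, $\sum\alpha_k=\infty$ and $\Sigma(\theta\kappa_0)<\infty$, then from some initial state
$$\mathbb P\big(\|X_k\|\geqslant e^{\theta\kappa_0Q_k/2}\text{ for all large }k\big)>0 .$$
In particular, $\|X_k\|\to\infty$ with positive probability. The number of agents is at most $3(1+1/\varepsilon)\kappa_0$.

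*Proof.* Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in $\kappa_0$ and the state. The constants $c,C$ may depend on $\varepsilon$, $\kappa_0$, $\theta$ and the steps, but not on the initial state.

*Step 1: reduction to five variables.* For sign perturbations, $d_{k+1}^i$ is a deterministic odd function of $x_k^i$, bounded by 1. Hence the agents in each group remain identical if they start so. Write their states with subscripts $A$ and $B$, and define
$$u=x_B+\varepsilon x_A,\quad v=\lambda_B+\varepsilon\lambda_A,\quad q=x_A-x_B,\quad\ell=\lambda_A-\lambda_B,\quad\gamma=\gamma_A-\gamma_B .$$
The variables $\zeta_k=|\mathcal T_k|-\varepsilon$ are bounded and i.i.d., with mean zero and variance $\varepsilon(2\kappa_0-\varepsilon)$. One step of (2) reads
$$\begin{aligned}u^+&=u+\alpha(v-\nu+O(1)),&v^+&=v+\alpha(-u+\zeta(\ell+\gamma)),\\ q^+&=q+\alpha(\ell+\nu+O(1)),&\ell^+&=\ell-\alpha(q+(\mu+\zeta)(\ell+\gamma)),\\ \gamma^+&=\gamma+\alpha(\mu+\zeta)\ell .\end{aligned} \tag{13}$$
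The $O(1)$ terms come from the differences $d^i$. The projection term satisfies $0\leqslant\nu\leqslant|\lambda_B|+1$, and vanishes unless $u^+=\varepsilon q^+$.

In this proof, let $s=(u,v,q,\ell,\gamma)$, with the Hilbert norm
$$\|s\|^2=u^2+v^2+\varepsilon(q^2+\ell^2+\gamma^2).$$
The constraint is the half-space $\Phi=\{u\leqslant\varepsilon q\}$. Its outer normal in this norm is $\mathbf n=(1,0,-1,0,0)$. Then (13) takes the form
$$s^+=s+\alpha(Js+\zeta J_1s+O(1)-\nu\mathbf n),\qquad Js=(v,-u,\ell,-q-\mu\ell-\mu\gamma,\mu\ell),$$
where $J_1$ is a fixed matrix and $\langle Js,s\rangle=-\varepsilon\mu\ell^2$.

Let $\mathbf e=(0,0,\mu,0,-1)$. Define the coordinate along $\mathbf e$ and, when it is positive, the relative distance from that direction:
$$m(s)=\frac{\langle s,\mathbf e\rangle}{\|\mathbf e\|^2}=\frac{\mu q-\gamma}{1+\mu^2},\qquad\tau(s)=\frac{\|s-m(s)\mathbf e\|}{m(s)} .$$
Any bound on $\tau(s)$ below includes the assertion $m(s)>0$. Write $m_k=m(s_k)$.

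*Step 2: the state stays near the direction $\mathbf e$.* Along the flow $\dot s=Js-\nu\mathbf n$ of $(J,\Phi)$,
$$\frac{\rm d}{{\rm d}t}\|s\|^2=-2\varepsilon\mu\ell^2,\qquad\dot m=\frac{\mu\nu}{1+\mu^2}\geqslant0 .$$
Since $\tau^2=\|s\|^2/m^2-\|\mathbf e\|^2$, the function $\tau$ is nonincreasing along the flow.

Suppose that $\tau$ is constant on $[0,2\pi]$. Then $\ell=\nu=0$ there, so $q+\mu\gamma=0$ and $(q,\ell,\gamma)=m(\mu,0,-1)$. The pair $(u,v)$ makes a full rotation inside $\{u\leqslant\varepsilon\mu m\}$. Hence $\tau\leqslant\varepsilon\mu<2\varepsilon$. By compactness,
$$\max\{\tau(\phi_{2\pi}(s)):\ s\in\Phi,\ m(s)=1,\ \tau(s)\leqslant3\varepsilon\}<3\varepsilon. \tag{14}$$

Starting from an index $k_0$ chosen below, let $k_{i+1}$ be the first index with $t_{k_{i+1}}\geqslant t_{k_i}+2\pi$. Let $\mathcal G_1$ be the event that, in every window $[k_i,k_{i+1})$, all partial sums of $\alpha_j\zeta_j$ have modulus at most $\rho$.

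Suppose that $\tau(s_{k_i})\leqslant3\varepsilon$ and $m_{k_i}\geqslant1/\rho$, and divide the states in this window by $m_{k_i}$. By Gronwall's inequality, the rescaled states and projection terms are bounded, and the increments are $O(\alpha_j)$. The rescaled errors are $E_j=\zeta_jJ_1s_j/m_{k_i}+O(\rho)$. On $\mathcal G_1$, summation by parts bounds the partial sums of $\alpha_jE_j$ by $C\rho$.

Fix $\rho\leqslant1/2$ sufficiently small, and require $\alpha_{k_0}\leqslant\rho$. Lemma 3 and (14) then give, on $\mathcal G_1$,
$$\tau(s_{k_i})\leqslant3\varepsilon,\ \ m_{k_i}\geqslant1/\rho\quad\Longrightarrow\quad\max_{k_i\leqslant j\leqslant k_{i+1}}\tau(s_j)\leqslant4\varepsilon,\ \ \tau(s_{k_{i+1}})\leqslant3\varepsilon. \tag{15}$$
By Lemma 4, $\mathbb P(\mathcal G_1)\geqslant3/4$ for all sufficiently large $k_0$.

*Step 3: growth in one step.* Suppose that $\tau(s_k)\leqslant4\varepsilon$ and $m=m_k\geqslant1$. Then
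$$|u|,|v|\leqslant4\varepsilon m,\qquad|q-\mu m|,\ |\ell|,\ |\gamma+m|\leqslant4\sqrt\varepsilon\,m. \tag{16}$$
Define
$$Y(s)=u^2+v^2+(1+\varepsilon^{1/4})\,\varepsilon(1+\mu^2)\,m(s)^2 .$$
By (16), $Y(s_k)=(2+o(1))\varepsilon m^2$.

We claim that the projection does not decrease $Y$. If $\nu>0$, it moves the state in the direction $-\mathbf n$, along a segment that ends on $\{u=\varepsilon q\}$ and lies within $C\alpha_km_k$ of $s_k$. By (16), the derivative of $Y$ along this segment is
$$-2u+2(1+\varepsilon^{1/4})\varepsilon\mu\,m(s)\geqslant2\varepsilon(\varepsilon^{1/4}-4\sqrt\varepsilon)m_k-C\alpha_km_k .$$
This is positive if $\varepsilon<4^{-4}$ and $k$ is large, which proves the claim.

Omitting the $O(1)$ terms from the unprojected step changes $Y$ by at most $C\alpha_km$. Without these terms and the projection, $m^+=m-\alpha\zeta\ell/(1+\mu^2)$. Expanding the squares and dropping two nonnegative terms, we get
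$$\frac{Y(s_{k+1})}{Y(s_k)}\geqslant1+\alpha_k\zeta_k\psi_k+\alpha_k^2\frac{(u-\zeta_k(\ell+\gamma))^2}{Y(s_k)}-\frac{C\alpha_k}{m_k},$$
where
$$\psi_k=\frac{2v(\ell+\gamma)-2(1+\varepsilon^{1/4})\varepsilon m\ell}{Y(s_k)},\qquad|\psi_k|\leqslant4+o(1).$$
Taking logarithms gives, for large $k$,
$$\ln Y(s_{k+1})-\ln Y(s_k)\geqslant Z_k-C\alpha_k/m_k-C\alpha_k^3, \tag{17}$$
with
$$Z_k=\alpha_k\zeta_k\psi_k+\alpha_k^2\Big[\frac{(u-\zeta_k(\ell+\gamma))^2}{Y(s_k)}-\frac{\zeta_k^2\psi_k^2}2\Big].$$
Here $|Z_k|\leqslant C\alpha_k$. By (16),
$$\mathrm E_kZ_k\geqslant\alpha_k^2\,\varepsilon(2\kappa_0-\varepsilon)\Big[\frac{1-o(1)}{2\varepsilon}-\frac{\psi_k^2}2\Big]=(1-o(1))\kappa_0\alpha_k^2 .$$
Fix $\varepsilon$, depending only on $\theta$, so that $\mathrm E_kZ_k\geqslant\frac12(1+\theta)\kappa_0\alpha_k^2$. Then fix $\rho$, and finally a $k_0$ large enough for Steps 2 and 3.

*Step 4: escape.* Start with $x_A=H$, $\gamma_A=-H$ and all other variables zero. Thus $s_0=Hs^\circ$, where $s^\circ=(\varepsilon,0,1,0,-1)$. We have $m(s^\circ)\geqslant1/\mu$ and $\|s^\circ-\mathbf e\|=\varepsilon\sqrt\mu$, so $\tau(s^\circ)\leqslant\varepsilon\mu^{3/2}<2\varepsilon$.

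Let $\mathcal G_0$ be the event that $\mathcal T_k$ is empty for all $k<k_0$. It has positive probability and is independent of $\mathcal G_1$. On $\mathcal G_0$, group $\mathcal B$ stays at zero until time $k_0$. Group $\mathcal A$ follows a linear recursion with bounded forcing, starting at a fixed point of the unforced recursion. Hence $s_{k_0}-Hs^\circ$ is bounded uniformly in $H$. For large $H$, it follows that $\tau(s_{k_0})\leqslant2\varepsilon$ and $m_{k_0}\geqslant H/2$.

Set $Z_k=0$ when the hypotheses of Step 3 fail, and let $N_k=\sum_{k_0\leqslant j<k}(Z_j-\mathrm E_jZ_j)$. Its increments are bounded by $C\alpha_j$. By Hoeffding's lemma, $\exp\{-tN_k-Ct^2(Q_k-Q_{k_0})\}$ is a supermartingale for each $t>0$. Choose $t$ with $Ct=\frac12(1-\theta)\kappa_0$. By the maximal inequality, the event
$$\mathcal G_2=\Big\{N_k\geqslant-t^{-1}\ln4-\tfrac12(1-\theta)\kappa_0(Q_k-Q_{k_0})\ \text{ for all }k\geqslant k_0\Big\}$$
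has probability at least $3/4$ given $\mathcal G_0$. Thus $\mathbb P(\mathcal G_0\cap\mathcal G_1\cap\mathcal G_2)\geqslant\mathbb P(\mathcal G_0)/2>0$.

Put $K=\theta\kappa_0$. On this intersection we prove by induction that
$$m_k\geqslant\rho^{-1}e^{KQ_k/2}\quad\text{for all }k\geqslant k_0. \tag{18}$$
For large $H$ this holds at $k_0$. Suppose that it holds up to $k$. By (15), $\tau(s_j)\leqslant4\varepsilon$ for $k_0\leqslant j\leqslant k+1$. Summing (17) gives
$$\ln Y(s_{k+1})\geqslant\ln Y(s_{k_0})+K(Q_{k+1}-Q_{k_0})-t^{-1}\ln4-C\Sigma(K)-C\sum_j\alpha_j^3 .$$
Hence $m_{k+1}\geqslant cHe^{KQ_{k+1}/2}$, with $c$ independent of $H$ and $k$. Taking $H\geqslant1/(c\rho)$ completes the induction.

Finally, $x_A=(u+q)/\mu\geqslant m_k/2$ by (16). Together with (18) and $\rho\leqslant1/2$, this gives the stated bound. Since $\sum\alpha_k=\infty$ and $\Sigma(K)<\infty$, we have $Q_k\to\infty$. ∎

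Combining the convergence theorem with the three examples gives the classification.

**Theorem 4.** Let $\{\alpha_k\}$ be positive and nonincreasing.

(a) On any given network with $\kappa=1$, it is admissible if and only if $\sup_kk\alpha_k^2<\infty$ and $\Sigma(1)=\infty$.

(b) It is admissible on all networks if and only if $\sup_kk\alpha_k^2<\infty$ and $\Sigma(K)=\infty$ for every $K>0$.

(c) For $\kappa_0\geqslant1$, the steps $c/\sqrt{k+1}$ are admissible on all networks with $\kappa\leqslant\kappa_0$ if and only if $c\leqslant\kappa_0^{-1/2}$.

(d) The supremum of the $c$ for which these steps are admissible on all networks with at most $n$ agents lies between $(n-1)^{-1/2}$ and $Cn^{-1/2}$, where $C$ is an absolute constant.

*Proof.* All sufficiency statements follow from Theorem 1, Lemma 1 and (3). Example 2 shows that $k\alpha_k^2$ must be bounded, and Theorem 2 then completes (a).

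For (b), part (a) forces $\sum\alpha_k=\infty$. If $\Sigma(K)<\infty$, apply Theorem 3 with $\theta=1/2$ and $\kappa_0=\max\{1,2K\}$.

For (c), if $c^2\kappa_0>1$, choose $\theta<1$ with $\theta c^2\kappa_0>1$. Then apply (3), Lemma 5 and Theorem 3.

For (d), take $\theta=1/2$ and $\kappa_0=n/(3+3/\varepsilon)$. If $\kappa_0\geqslant1$, Theorem 3 excludes $c^2>2/\kappa_0$. For the finitely many remaining $n$, part (a) excludes $c>1$. ∎

**Remark 2.** The criterion in (a) resolves logarithmic corrections. Steps with $\alpha_k^2=k^{-1}(1+b/\ln k)$ for large $k$ are admissible exactly when $b\leqslant2$. By (b), nonincreasing steps equal to $(k\ln k)^{-1/2}$ for large $k$ are admissible on every network, although they are not square-summable.

**Remark 3.** If the links of Example 3 are made independent with the same probabilities, the ODE does not change, but the index becomes 1. For $\kappa_0^{-1/2}<c\leqslant1$ and small $\varepsilon$, the steps $c/\sqrt{k+1}$ are therefore admissible with independent links and inadmissible with bursts. All the proofs remain valid with exact gradients in place of $D_{k+1}$, so the examples also limit the algorithm in [3].

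## 5 Conclusion

Under Assumptions 1–5, we characterized the admissible nonincreasing step sizes of the algorithm in [4], both on each network of index 1 and over the class of all networks. We also found the exact worst-case constant for square-root steps under any bound on the index. For an individual network with $\kappa>1$, the condition $\Sigma(\kappa)=\infty$ is shown only to be sufficient. Example 3 uses one-way links, which the assumptions of [3, 4] permit. Whether correlated links can lower the threshold when every realized graph is undirected remains open.

## Appendix A

**Proposition A1** ([17], Theorem 3.1, applied to the maximal monotone operator $N_\Phi-J$). Let $\Phi$ be a nonempty closed convex subset of a Euclidean space. Let $J$ be a Lipschitz map of that space into itself, with $\langle J(s)-J(s'),s-s'\rangle\leqslant0$ for all $s,s'$. For each $s\in\Phi$, the inclusion $\dot\sigma\in J(\sigma)-N_\Phi(\sigma)$, $\sigma(0)=s$, has a unique Lipschitz solution $\sigma(t)=\phi_t(s)$. It satisfies $\|\dot\sigma\|\leqslant\|J(s)\|$ almost everywhere, and the maps $\phi_t$ form a nonexpansive semigroup on $\Phi$.

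**Proposition A2** ([18], Theorem 2.11, applied to each coordinate). Let $V_j$ be $\mathcal F_{j+1}$-measurable random vectors with $\mathrm E_jV_j=0$. With a constant $C$ depending only on the dimension,
$$\mathrm E\max_{l\leqslant m}\Big\|\sum_{j\leqslant l}V_j\Big\|^4\leqslant C\,\mathrm E\Big(\sum_{j\leqslant m}\mathrm E_j\|V_j\|^2\Big)^2+C\sum_{j\leqslant m}\mathrm E\|V_j\|^4 .$$
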